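# A cube-root dimension threshold for uniform consistency of the multiplier bootstrap in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Zhou proved that the Rademacher multiplier bootstrap consistently estimates the law of a fixed linear contrast of the quantile regression estimator when $d^3(\log n)^2=o(n)$. We study how far this result can be made uniform. We keep their assumptions, namely a sub-Gaussian design and a conditional error density that is bounded above and below at zero and Lipschitz there, and we take $\log n\le d\le n^a$ with $a<1$. Under their scaling, the bootstrap is consistent uniformly over all convex sets. The exponent 3 cannot be lowered in any such model, even for half-spaces: the largest error over half-spaces is $2\Phi\{\kappa(d^3/n)^{1/4}/2\}-1+o_{\mathbb P}(1)$, where $\kappa$ is explicit and bounded away from zero and infinity. When $d^3\gtrsim n$, the bootstrap law also stays away from every centrally symmetric law in convex distance, so no recentering or linear rescaling makes it Gaussian. The lower bounds concern uniform approximation, not a single prespecified contrast.

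*Keywords:* quantile regression; multiplier bootstrap; critical dimension; convex distance; Bahadur remainder; lower bound.

## 1. Introduction

### 1.1 *Quantile regression in growing dimension*

The large-sample theory of regression quantiles (Koenker & Bassett, 1978) rests on linearization. With $d$ covariates and $n$ observations, the usual bound on the linearization error is $(d/n)^{3/4}$ up to logarithms. It leads to normal approximation when $d^3$ is small relative to $n$ (Welsh, 1989; He & Shao, 2000). Pan & Zhou (2021) obtained this bound under sub-Gaussian random design, both for the estimator and for its Rademacher multiplier bootstrap version. They deduced bootstrap consistency for each fixed contrast when $d^3(\log n)^2=o(n)$. Belloni *et al.* (2019) give related couplings for series estimators, and He *et al.* (2023) relax the scaling for a fixed contrast to $d^{8/3}=o(n)$ by smoothing the loss.

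These conditions are sufficient, and the known obstructions do not explain the exponent 3. The bias found by Bai *et al.* (2021) in proportional dimension has leading order $d/n$, and it vanishes for median regression with symmetric errors. The bootstrap of a sample quantile has an error of order $n^{-1/4}$ (Singh, 1981; Falk & Reiss, 1989), but this does not determine the dependence on $d$. To our knowledge, no failure of the quantile regression bootstrap at $d\asymp n^{1/3}$ has been established.

### 1.2 *Uniform bootstrap approximation*

A bootstrap run produces one distribution on $\mathbb R^d$, from which the probabilities of all contrasts and regions are read. We ask when these probabilities are simultaneously correct. Under the conditions of Pan & Zhou (2021), and for $\log n\le d\le n^a$ with $a<1$, we prove three results.

Theorem 2.1 determines the largest error over all contrasts. It tends to zero if and only if $d^3=o(n)$. This holds for every admissible sequence of models, including median regression with Gaussian covariates and errors. The cause is a random shift of the bootstrap law, which is small in each fixed direction but has length of order $(d^3/n)^{1/4}$.

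Theorem 2.2 shows that $d^3(\log n)^2=o(n)$ suffices for all convex sets. The standard argument multiplies the Euclidean size of the remainder by the maximal Gaussian perimeter, which has order $d^{1/4}$ (Ball, 1993; Nazarov, 2003). That argument would require $d^4(\log n)^2=o(n)$. We avoid the loss by proving that the main part of the remainder is sub-Gaussian given the data. For general convex-distance bounds for nonlinear statistics, see Shao & Zhang (2022) and Cai *et al.* (2026).

Theorem 2.3 shows that removing the shift does not remove the obstruction. When $d^3\gtrsim n$, the bootstrap law is asymmetric about every point.

Several devices in the proofs are borrowed. The Brownian covariance of the Bahadur remainder goes back to Kiefer (1967); see Arcones (1996) for regression. We also use the two-projection argument of Diaconis & Freedman (1984), the stochastic-integral approach to Gaussian concentration of Cirel'son *et al.* (1976), and a facet estimate of Nazarov (2003).

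### 1.3 *Notation*

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Phi,\phi$ for the standard normal distribution function and density. The Kolmogorov distance is $d_{\rm K}$. The convex distance is $d_{\mathcal C}(\nu,\nu')=\sup_K|\nu(K)-\nu'(K)|$, where $K$ ranges over closed convex sets. Constants $c,C$, and those implicit in $\lesssim$, depend only on the quantile level and the constants in Conditions 1–3. Limits are taken as $n\to\infty$.

## 2. Uniform accuracy of the multiplier bootstrap

### 2.1 *The error over all contrasts*

Fix $\tau\in(0,1)$ and put $v=\tau(1-\tau)$. The data $\mathcal D_n$ are $n$ independent copies of $(y,x)$, where $x\in\mathbb R^d$ contains an intercept and
$$y=\langle x,\beta^*\rangle+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau .$$
The model may change with $n$, but the constants in the following conditions may not. The first two conditions are taken from Pan & Zhou (2021).

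**Condition 1** (Design). The matrix $\Sigma=\mathbb E xx^{\mathsf T}$ is invertible, and $\mathbb P(|\langle u,\Sigma^{-1/2}x\rangle|\ge\upsilon_0t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$.

**Condition 2** (Errors). Given $x$, the error has a density $f_x$. Almost surely, $0<\underline f\le f_x(0)\le\bar f$ and $|f_x(u)-f_x(0)|\le L_0|u|$ for all $u$.

**Condition 3** (Dimension). For some $a<1$, we have $\log n\le d\le n^a$.

Let $\rho_\tau(u)=u(\tau-1\{u<0\})$. Let $w_i=1+e_i$, where the $e_i$ are independent Rademacher variables, independent of the data. Take any measurable minimizers
$$\hat\beta\in\operatorname*{argmin}_\beta\sum_{i=1}^n\rho_\tau(y_i-\langle x_i,\beta\rangle),\qquad \hat\beta^\flat\in\operatorname*{argmin}_\beta\sum_{i=1}^nw_i\rho_\tau(y_i-\langle x_i,\beta\rangle).$$
A star denotes conditioning on $\mathcal D_n$. With $S=\mathbb E\{f_x(0)xx^{\mathsf T}\}$, define
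$$T=\sqrt{n/v}\,\Sigma^{-1/2}S(\hat\beta-\beta^*),\qquad T^\flat=\sqrt{n/v}\,\Sigma^{-1/2}S(\hat\beta^\flat-\hat\beta).$$
Let $\nu_n$ be the law of $T$ and $\nu_n^\flat$ the conditional law of $T^\flat$. The largest error over all contrasts is
$$\Delta_n=\sup_{\lambda\in\mathbb R^d,\ t\in\mathbb R}\big|\mathbb P(\langle\lambda,\hat\beta-\beta^*\rangle\le t)-\mathbb P^*(\langle\lambda,\hat\beta^\flat-\hat\beta\rangle\le t)\big|.$$
Equivalently, $\Delta_n$ is the largest discrepancy between $\nu_n$ and $\nu_n^\flat$ over half-spaces. Set
$$\gamma=\Big(\frac{d^3}{n}\Big)^{1/4},\qquad \kappa^2=\frac{\sqrt2-1}{\sqrt{\pi v}}\cdot\frac{\mathbb E\{f_x(0)\|\Sigma^{-1/2}x\|^2\|\Sigma^{1/2}S^{-1}x\|\}}{d^{3/2}}. \tag{2.1}$$
Conditions 1 and 2 imply $c\le\kappa\le C$.

**Theorem 2.1.** *Under Conditions 1–3,*
$$\Delta_n=2\Phi(\kappa\gamma/2)-1+o_{\mathbb P}(1). \tag{2.2}$$
*Moreover, with probability tending to one,*
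$$c\min(\gamma,1)\le\Delta_n\le C\min(\gamma,1). \tag{2.3}$$
*In particular, $\Delta_n\to0$ in probability if and only if $d^3=o(n)$, and $\Delta_n\to1$ in probability if $d^3/n\to\infty$.*

**Remark 2.1.** For median regression with Gaussian covariates and errors independent of them, $\kappa^2\to2(\sqrt2-1)/\sqrt\pi$ whatever the error density. At $d\sim n^{1/3}$, the error $\Delta_n$ converges to about $0.27$.

**Remark 2.2** (Fixed contrasts). Suppose $d^3=O(n)$. The proof shows that, uniformly over half-spaces, $\nu_n$ is close to $N(0,I_d)$ and $\nu_n^\flat$ is close to $N(b,I_d)$. The random vector $b$ has length $\kappa\gamma+o_{\mathbb P}(\gamma)$, whereas $\mathbb E\langle u,b\rangle^2\lesssim\gamma^2/d$ for each deterministic unit vector $u$. Thus at $d^3\asymp n$ the bootstrap is still consistent for every fixed contrast. Only its uniformity over contrasts is lost.

### 2.2 *Consistency over convex sets*

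The next result strengthens Theorem 2.6 of Pan & Zhou (2021) from one contrast to all convex sets, under the same scaling.

**Theorem 2.2.** *Assume Conditions 1–3 and $d^3(\log n)^2=o(n)$, so that $\delta:=\gamma\sqrt{\log n}\to0$. With probability tending to one,*
$$d_{\mathcal C}\{\nu_n,N(0,I_d)\}+d_{\mathcal C}\{\nu_n^\flat,N(0,I_d)\}\le C\delta\sqrt{\log(1/\delta)}.$$

Together with (2.3), this determines $d_{\mathcal C}(\nu_n,\nu_n^\flat)$ up to logarithmic factors in this regime. We do not know whether the factor $(\log n)^2$ in the scaling is needed for convex sets.

**Table 1.** *Scalings for bootstrap consistency under Conditions 1–3*

| Approximation | Sufficient | Necessary in every model |
|---|---|---|
| One fixed contrast (Pan & Zhou, 2021) | $d^3(\log n)^2=o(n)$ | Not addressed |
| All contrasts (Theorem 2.1) | $d^3=o(n)$ | $d^3=o(n)$ |
| All convex sets (Theorems 2.1 and 2.2) | $d^3(\log n)^2=o(n)$ | $d^3=o(n)$ |

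### 2.3 *Affine corrections*

Remark 2.2 suggests recentering the replicates, and perhaps also correcting their covariance. For convex sets, this does not suffice.

**Theorem 2.3.** *Assume Conditions 1–3. With probability tending to one,*
$$d_{\mathcal C}(\nu_n^\flat,\nu)\ge c\min(\gamma,1)$$
*simultaneously for all probability measures $\nu$ on $\mathbb R^d$ that are centrally symmetric about some point.*

**Remark 2.3.** Invertible affine maps preserve convex distance and central symmetry. The bound therefore holds for every invertible affine transformation of the replicates, even one chosen from the data and the true model. It applies with $\nu$ equal to any Gaussian law. It also applies with $\nu=\nu_n$ for median regression with conditionally symmetric errors and an almost surely unique minimizer, since $\nu_n$ is then exactly symmetric.

## 3. Proofs of main results

### 3.1 *Preliminaries*

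By a change of coordinates, assume $\Sigma=I_d$ and $\beta^*=0$. Conditions 1–3 are in force and $n$ is large. Put
$$\sigma=\sqrt{d/n},\qquad p=\sigma\log n,\qquad \delta=\gamma\sqrt{\log n},\qquad r_n=\gamma\{\sigma^{1/4}(\log n)^{3/4}+d^{-1/2}\}.$$
Then $\gamma^2=d\sigma=n\sigma^3$, $\delta^2=dp$ and $r_n=o(\gamma)$.

A bound holds *with overwhelming probability* (w.o.p.) if, for each $k$, it holds with probability at least $1-n^{-k}$ and a constant depending on $k$. Only one large fixed $k$ is needed. By Markov's inequality, with probability tending to one such a bound has $\mathbb P^*$-probability at least $1-n^{-2}$. The explicit sums below have moments bounded by fixed powers of $n$, so these exceptional events can be ignored in moment calculations.

A vector $Y$ is *$\eta$-sub-Gaussian* if $\mathbb Ee^{\langle u,Y\rangle}\le e^{\eta^2\|u\|^2/2}$ for all $u$. Since $d\ge\log n$, it then satisfies $\|Y\|\lesssim\eta\sqrt d$ w.o.p.

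We separate the observations that are near the true hyperplane. With $F_x$ the conditional distribution function of $\varepsilon$, let
$$\mathcal N=\{i:\ \tau-\tau p\le F_{x_i}(\varepsilon_i)\le\tau+(1-\tau)p\},\qquad \zeta_i=\tau-1\{\varepsilon_i\le0\}.$$
The variable $F_{x_i}(\varepsilon_i)$ is uniform and independent of $x_i$. Hence $x_i$, $\zeta_i$ and $1\{i\in\mathcal N\}$ are mutually independent, and $\mathbb P(i\in\mathcal N)=p$. Write $\bar{\mathbb E}$ for integration over one observation conditioned to be near, with all other arguments held fixed.

Let $g_i(\theta)=1\{\varepsilon_i\le\langle x_i,\theta\rangle\}-1\{\varepsilon_i\le0\}$ and $\Lambda(\theta)=\bar{\mathbb E}\,x_ig_i(\theta)$. Let $w'$ be an independent copy of $w$, and let $1$ denote unit weights. For $\omega\in\{1,w,w'\}$, define
$$\theta_\omega=\frac{S^{-1}}n\sum_{i\notin\mathcal N}\omega_i\zeta_ix_i,\qquad R_\omega(\theta)=\frac1{\sqrt{nv}}\sum_{i\in\mathcal N}\omega_i\{x_ig_i(\theta)-\Lambda(\theta)\},\qquad R_\omega=R_\omega(\theta_\omega).$$
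Put $V=R_1-R_w$ and $V'=R_1-R_{w'}$. With $z_i=\zeta_ix_i/\sqrt{nv}$, the linear terms are
$$G=\sum_{i=1}^nz_i,\qquad G^\flat=\sum_{i=1}^ne_iz_i,\qquad G^\circ=\sum_{i\notin\mathcal N}e_iz_i .$$
Finally, let $\Gamma(y)=R_1(\theta_1+\sqrt{v/n}\,S^{-1}y)$, so that $\Gamma(G^\circ)=R_1(\theta_w)$.

Standard sub-Gaussian estimates (Vershynin, 2018, Chapters 2–4) give, w.o.p.,
$$\begin{gathered}
\max_i\|x_i\|\lesssim\sqrt d,\qquad \Big\|\sum_iz_iz_i^{\mathsf T}-I_d\Big\|\lesssim\sigma,\qquad \Big\|\sum_{i\in\mathcal N}x_ix_i^{\mathsf T}\Big\|\lesssim np,\\
\|\theta_\omega\|\lesssim\sigma,\qquad \|G^\flat-G^\circ\|\lesssim\delta,\qquad \sum_{i\in\mathcal N}\omega_i\omega_i'=np\{1+O((n\sigma)^{-1/2})\}.
\end{gathered}\tag{3.1}$$
In the last relation, $(\omega,\omega')$ is one of $(1,1),(1,w),(1,w'),(w,w')$. By the Berry–Esseen inequality and (3.1), w.o.p.,
$$\sup_{\|u\|=1,\ t}\big\{|\mathbb P(\langle u,G\rangle\le t)-\Phi(t)|+|\mathbb P^*(\langle u,G^\flat\rangle\le t)-\Phi(t)|\big\}\lesssim\sigma. \tag{3.2}$$

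The first two propositions identify the second-order terms and their size.

**Proposition 3.1.** *W.o.p.,*
$$\|T-G+R_1\|+\|T^\flat-G^\flat-V\|\lesssim r_n,\qquad \|R_1\|+\|R_w\|\lesssim\gamma. \tag{3.3}$$
*If $Z\sim N(0,I_d)$ is independent of $\mathcal D_n$ and $\|Z-G^\circ\|\lesssim\delta$ w.o.p., then $\|\Gamma(G^\circ)-\Gamma(Z)\|\lesssim r_n$ w.o.p.*

**Proposition 3.2.** *We have $\sup_{\|u\|=1}\mathbb E\langle u,R_\omega\rangle^2\lesssim\gamma^2/d$ and $\mathbb E(\langle V,V'\rangle-\kappa^2\gamma^2)^2=o(\gamma^4)$.*

The next two propositions yield the upper bound over convex sets.

**Proposition 3.3.** *Let $Z\sim N(0,I_d)$ be independent of $\mathcal D_n$. On an enlarged probability space, $\Gamma(Z)=\bar\Gamma+Y+E$. Here $\bar\Gamma$ depends only on the data, $\mathbb E\|\bar\Gamma\|^2\lesssim\gamma^2$, the vector $Y$ is $C\sqrt p$-sub-Gaussian given $\mathcal D_n$, and $\mathbb P(\|E\|>1/n)\lesssim n^{-2}$.*

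**Proposition 3.4.** *Let $Z\sim N(0,I_d)$, let $Y$ be $\eta$-sub-Gaussian, and let $E$ be any random vector, with arbitrary dependence among the three. If $r>0$ and $e^{-d}\le\alpha\le e^{-1}$, then for every closed convex $K$,*
$$|\mathbb P(Z+Y+E\in K)-\mathbb P(Z\in K)|\lesssim\eta\sqrt{d\log(1/\alpha)}+\alpha+rd^{1/4}+\mathbb P(\|E\|>r).$$

The last proposition provides the function that detects asymmetry.

**Proposition 3.5.** *With probability tending to one, there is a data-dependent odd $C^2$ function $\psi:\mathbb R^d\to\mathbb R$ such that*
$$\sup_y\|\nabla\psi(y)\|\le C,\qquad \sup_y\|\nabla^2\psi(y)\|\le d^{-1/2},\qquad \mathbb E^*\langle\nabla\psi(G^\flat),V\rangle\ge c\gamma,$$
*and $\|\mathbb E^*\nabla\psi(G^\flat)\|=o_{\mathbb P}(1)$.*

These propositions are proved in the Appendix. To work with moments, let $W_0$ and $W$ equal $T-G$ and $T^\flat-G^\flat$ when the corresponding bounds in (3.3) hold, and zero otherwise. Since $\mathbb ER_1=0$,
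$$\|W_0\|,\|W\|\le C_1\gamma,\qquad \|\mathbb EW_0\|=o(\gamma),\qquad \mathbb E\|W-V\|^2=o(\gamma^2). \tag{3.4}$$
With probability tending to one, replacing $T$ and $T^\flat$ by $G+W_0$ and $G^\flat+W$ changes $\nu_n$ and $\nu_n^\flat$ by at most $n^{-2}$ in total variation.

**Lemma 3.1.** *Let $A\ge1$ and $s>0$. Suppose that two pairs of real random variables satisfy $\|X_j\|_{L^2}\le A$, $\|Y_j-X_j\|_{L^2}\le As$ and $|\mathbb E(Y_1-X_1)-\mathbb E(Y_2-X_2)|\ge s/A$. Then*
$$d_{\rm K}(Y_1,Y_2)+d_{\rm K}(X_1,X_2)\ge\min(s,1)/(48A^4).$$

*Proof.* Let $\Pi$ be the projection onto $[-M,M]$, where $M=12A^3\max(s,1)$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E|Y_j-X_j-\Pi(Y_j)+\Pi(X_j)|\le\mathbb E|Y_j-X_j|1\{|X_j|\vee|Y_j|>M\}\le s/(4A).$$
Hence $|\mathbb E\Pi(Y_1)-\mathbb E\Pi(Y_2)|+|\mathbb E\Pi(X_1)-\mathbb E\Pi(X_2)|\ge s/(2A)$. Each term is at most $2M$ times the corresponding Kolmogorov distance. ∎

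### 3.2 *Proof of Theorem 2.1*

Let $b=\mathbb E^*V$ and $\Omega=\operatorname{cov}^*(V)$. Given the data, $V$ and $V'$ are independent and identically distributed, so
$$\mathbb E^*(\langle V,V'\rangle-\kappa^2\gamma^2)^2=(\|b\|^2-\kappa^2\gamma^2)^2+2b^{\mathsf T}\Omega b+\operatorname{tr}\Omega^2.$$
Proposition 3.2 therefore gives
$$\|b\|=\kappa\gamma+o_{\mathbb P}(\gamma),\qquad \|\Omega\|=o_{\mathbb P}(\gamma^2). \tag{3.5}$$
Combine this with Propositions 3.1 and 3.2 and Chebyshev's inequality. There is a deterministic $\eta_n\to0$ such that, with probability tending to one, all unit vectors $u$ satisfy
$$\mathbb P(|\langle u,T-G\rangle|>\eta_n\gamma)+\mathbb P^*(|\langle u,T^\flat-G^\flat-b\rangle|>\eta_n\gamma)\le\eta_n. \tag{3.6}$$

It suffices to prove (2.2) along subsequences on which $\gamma$ is bounded or tends to infinity. In the first case, (3.2) and (3.6) show that the distribution functions of $\langle u,T\rangle$ and $\langle u,T^\flat\rangle$ are uniformly close to $\Phi(t)$ and $\Phi(t-\langle u,b\rangle)$. The largest difference between these two functions, over $u$ and $t$, is $2\Phi(\|b\|/2)-1$. In the second case, take $u=b/\|b\|$ and $t=\|b\|/2$. The two probabilities then tend to one and zero, respectively. This proves (2.2).

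The upper bound in (2.3) follows from (3.2) and (3.4). For the lower bound, fix the data and $u=b/\|b\|$. Apply Lemma 3.1 with $s=\gamma$ to
$$(X_1,Y_1)=(\langle u,G^\flat\rangle,\langle u,G^\flat+W\rangle),\qquad (X_2,Y_2)=(\langle u,G\rangle,\langle u,G+W_0\rangle).$$
The first pair is taken under $\mathbb P^*$, and the second is computed from an independent sample. By (3.4) and (3.5), their mean increments differ by $\kappa\gamma+o_{\mathbb P}(\gamma)$. By (3.2), $d_{\rm K}(X_1,X_2)\lesssim\sigma=o\{\min(\gamma,1)\}$. The lower bound follows. ∎

### 3.3 *Proof of Theorem 2.2*

We use Theorem 4.1 of Fang & Koike (2023). Suppose that $X_i$ are independent centered vectors whose Euclidean norms have $\psi_1$-Orlicz norm at most $B$, and that $n^{-1/2}\sum_iX_i$ has covariance $I_d$. For $q\ge2$, the $q$-Wasserstein distance from this sum to $N(0,I_d)$ is then at most
$$CB^2(qd^{1/4}n^{-1/2}+q^{5/2}n^{-1}).$$
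With $B\asymp\sqrt d$ and $q=\log n$, Markov's inequality gives a coupling whose error is $O(\delta^2d^{-1/4})$ w.o.p. Note also that
$$r_nd^{1/4}=\delta^{3/2}+\gamma d^{-1/4}\lesssim\delta .$$

*The sampling law.* Couple $G$ with a standard Gaussian vector $Z$. By Proposition 3.1, $T=Z+Y+E$, where $Y=-R_11\{|\mathcal N|\le2np\}$ and $\|E\|\lesssim\delta d^{-1/4}$ w.o.p. Given $\mathcal N$ and the observations outside it, $R_1$ is a sum of independent centered $Cn^{-1/2}$-sub-Gaussian vectors. Thus $Y$ is $C\sqrt p$-sub-Gaussian. Since $dp=\delta^2$, Proposition 3.4 with $\alpha=\delta$ gives the bound for $\nu_n$.

*The bootstrap law.* When the first two bounds in (3.1) hold, apply the coupling conditionally to $(\sum_iz_iz_i^{\mathsf T})^{-1/2}G^\flat$. Otherwise take $Z$ independent of the weights. In both cases $Z$ is conditionally standard Gaussian, and hence independent of $\mathcal D_n$. W.o.p.,
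$$\|G^\flat-Z\|\lesssim\delta^2d^{-1/4}+\sigma\sqrt d\lesssim\delta^2d^{-1/4},\qquad \|G^\circ-Z\|\lesssim\delta.$$
Write $V=R_1-\Gamma(G^\circ)-Y'$, where
$$Y'=\frac1{\sqrt{nv}}\sum_{i\in\mathcal N}e_i\{x_ig_i(\theta_w)-\Lambda(\theta_w)\}.$$
The vector $\theta_w$ does not involve the weights indexed by $\mathcal N$, and $\|\Lambda\|\le1$. Conditioning on the other weights and using (3.1) shows that, w.o.p., $Y'$ is $C\sqrt p$-sub-Gaussian under $\mathbb P^*$.

Propositions 3.1 and 3.3 now give
$$T^\flat=(R_1-\bar\Gamma)+Z-(Y+Y')+E,$$
with $Y$ from Proposition 3.3. With probability tending to one, $\|R_1-\bar\Gamma\|\le\delta$ and $\mathbb P^*(\|E\|>C\delta d^{-1/4})\le2/n$. By the Cauchy–Schwarz inequality, $Y+Y'$ is conditionally $C\sqrt p$-sub-Gaussian. Proposition 3.4 therefore bounds the distance from $\nu_n^\flat$ to $N(R_1-\bar\Gamma,I_d)$ by $C\delta\sqrt{\log(1/\delta)}$. The latter law is within $\delta$ of $N(0,I_d)$ in total variation. ∎

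### 3.4 *Proof of Theorem 2.3*

A law symmetric about $m$ gives equal mass to $m+K$ and $m-K$. It is therefore enough to find, for each $m$, a convex function $\Xi$ such that
$$Y_1=\Xi(G^\flat+W-m),\qquad Y_2=\Xi(m-G^\flat-W)$$
satisfy $d_{\rm K}(Y_1,Y_2)\gtrsim\min(\gamma,1)$ under $\mathbb P^*$. A sublevel set of $\Xi$ then serves as $K$. We apply Lemma 3.1 with $X_1=\Xi(G^\flat)$ and $X_2=\Xi(-G^\flat)$, which have the same conditional law. None of the data events used below depends on $m$.

If $\|m\|\ge2C_1\gamma$, take $\Xi(y)=\langle m,y\rangle/\|m\|$. By (3.4), the lemma applies with $s=\|m\|$.

If $\|m\|<2C_1\gamma$, take
$$\Xi(y)=d^{-1/2}(\|y\|^2-\mathbb E^*\|G^\flat\|^2)+\psi(y),$$
which is convex by Proposition 3.5. We check the three hypotheses of the lemma with $s=\gamma$.

First, $\operatorname{var}^*\|G^\flat\|^2=2\sum_{i\ne j}\langle z_i,z_j\rangle^2\lesssim d$. Since $\psi$ is odd, $\mathbb E^*\psi(G^\flat)=0$. The Efron–Stein inequality, Taylor's formula and (3.1) give
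$$\operatorname{var}^*\psi(G^\flat)\lesssim\sum_i\mathbb E^*\langle\nabla\psi(G^\flat),z_i\rangle^2+d^{-1}\sum_i\|z_i\|^4\lesssim1.$$
Thus $\mathbb E^*X_j^2\lesssim1$.

Second, since $\gamma\le\sqrt d$, we have $|Y_j-X_j|\lesssim\gamma(1+\|G^\flat\|/\sqrt d)$. Thus $\mathbb E^*(Y_j-X_j)^2\lesssim\gamma^2$.

Third, the quadratic part of $\Xi$ is even and $\psi$ is odd. By Taylor's formula, (3.4) and Proposition 3.5,
$$\begin{aligned}
\mathbb E^*(Y_1-X_1)-\mathbb E^*(Y_2-X_2)&=2\,\mathbb E^*\{\psi(G^\flat+W-m)-\psi(G^\flat)\}\\
&=2\,\mathbb E^*\langle\nabla\psi(G^\flat),W-m\rangle+O(\gamma^2/\sqrt d)\\
&\ge2c\gamma-o_{\mathbb P}(\gamma),
\end{aligned}$$
uniformly over these $m$. Lemma 3.1 completes the proof. ∎

## A. Proofs of Propositions 3.1–3.5

Let $\mathcal F_0$ be generated by $\mathcal N$ and the observations outside it, and let $\mathcal F$ also contain all the weights. Given either field, the near observations are independent and identically distributed. Conditional estimates are made on the event that $\theta_\omega$ and the weighted counts satisfy (3.1), for those quantities that are measurable with respect to the field in use. We write
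$$a(x)=\sqrt{v/d}\,S^{-1}x,\qquad a_i=a(x_i),\qquad s_i=(\varepsilon_i-\langle x_i,\theta_1\rangle)/\sigma,$$
so that
$$g_i(\theta_1+\sqrt{v/n}\,S^{-1}y)=1\{s_i\le\langle a_i,y\rangle\}-1\{\varepsilon_i\le0\}. \tag{A.1}$$
The symbol $\mathbb E_x$ integrates over a fresh copy of $x$.

Given $x$, the error of a near observation has density $f_x/p$ on an interval that contains $[-c_0p,c_0p]$ and is contained in $[-Cp,Cp]$. In particular, this density is at most $C/p$.

Call $h(x,u)$ *local* if $|h|\le C$ and $h$ vanishes for $|u|>\sigma\ell(x)$, where
$$\ell(x)=1+(|\langle x,\theta\rangle|+|\langle x,\theta'\rangle|)/\sigma$$
for some $\|\theta\|,\|\theta'\|\lesssim\sigma$. For such $h$, Condition 2 gives
$$p\,\bar{\mathbb E}(|h|\mid x)\lesssim\sigma\ell(x),\qquad \Big|p\,\bar{\mathbb E}(h\mid x)-f_x(0)\int h(x,u)\,du\Big|\lesssim\sigma^2\varrho(x), \tag{A.2}$$
where $\varrho=\ell^2+\sigma^{-1}\ell\,1\{\ell>c_0\log n\}$. Since $\ell(x)$ has sub-Gaussian tails, every fixed moment of $\ell(x)$ and $\varrho(x)$ is bounded.

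### A.1 *Proof of Proposition 3.1*

Define
$$D_\omega(\beta)=\frac1n\sum_i\omega_ix_ig_i(\beta),\qquad \xi_\omega=\frac1n\sum_i\omega_i\zeta_ix_i,\qquad D=\mathbb ED_\omega,\qquad \mathbb G_\omega=\sqrt{n/v}\,(D_\omega-D).$$
Conditions 1 and 2 give $\|D(\beta)-S\beta\|\lesssim\|\beta\|^2$. Also $\|\xi_\omega\|\lesssim\sigma$ w.o.p.

*Step 1: a modulus of continuity.* For each deterministic $r\in[\sigma^{3/2},1]$, we claim that w.o.p.
$$\sup_{\|\beta\|,\|\beta'\|\le1,\ \|\beta-\beta'\|\le r}\|\mathbb G_\omega(\beta)-\mathbb G_\omega(\beta')\|\lesssim\sqrt{dr\log n}. \tag{A.3}$$
Fix $u$ in a $1/2$-net of the unit sphere with at most $5^d$ points. Choose $M\asymp\sqrt{\log n}$ so that
$$\mathbb E\exp\big(|\langle u,x\rangle|1\{|\langle u,x\rangle|>M\}\big)\le1+1/n.$$
By Markov's inequality and a union bound over the net, the part of $\langle u,\mathbb G_\omega\rangle$ with $|\langle u,x_i\rangle|>M$ is $O(d/\sqrt n)$ w.o.p., uniformly in $\beta$.

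The remaining functions are $\omega_i\langle u,x_i\rangle1\{|\langle u,x_i\rangle|\le M\}\{g_i(\beta)-g_i(\beta')\}$. They have envelope $2M$ and variance $O(r)$. They form a VC-type class with exponent $O(d)$, because they are built from two half-space indicators. Corollary 5.1 of Chernozhukov *et al.* (2014) and Bousquet's (2002) inequality bound their empirical process by
$$C\big\{\sqrt{r(d\log n+t)}+M(d\log n+t)/\sqrt n\big\}$$
with probability at least $1-e^{-t}$. Taking $t$ to be a large multiple of $d$ proves (A.3).

*Step 2: the estimating equation.* The vector $D_\omega(\beta)-\xi_\omega$ is a subgradient of the averaged weighted loss. By (A.3), its inner product with $\beta$ is positive on the sphere $\|\beta\|=C\sigma$ w.o.p., for $C$ large. By convexity, every minimizer $\hat\beta_\omega$ lies in the corresponding ball.

Almost surely, no $\beta$ fits $d+1$ observations exactly, since their errors have a joint conditional density. Two subgradients at $\hat\beta_\omega$ therefore differ by $n^{-1}\sum_{i\in J}c_ix_i$ with $|J|\le d$ and $|c_i|\le2$. A union bound gives $\max_{|J|\le d}\|\sum_{i\in J}x_ix_i^{\mathsf T}\|\lesssim d\log n$ w.o.p. As zero is a subgradient, $\|D_\omega(\hat\beta_\omega)-\xi_\omega\|\lesssim\sigma^2\sqrt{\log n}$. Hence
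$$\sqrt{n/v}\,(S\hat\beta_\omega-\xi_\omega)=-\mathbb G_\omega(\hat\beta_\omega)+O(r_n). \tag{A.4}$$
By (A.3), the right side is $O(\delta)$. Moreover, $\|\xi_\omega-S\theta_\omega\|\lesssim\sigma\sqrt p=\delta/\sqrt n$ w.o.p. Thus $\|\hat\beta_\omega-\theta_\omega\|\lesssim\delta/\sqrt n$. For $r\asymp\delta/\sqrt n$, the bound in (A.3) is $O(r_n)$. We may therefore replace $\hat\beta_\omega$ by $\theta_\omega$ on the right side of (A.4).

*Step 3: reduction to near observations.* Suppose that $\|\theta\|\lesssim\sigma$ and $\max_i|\langle x_i,\theta\rangle|<c_0p$. Then $g_i(\theta)=0$ for $i\notin\mathcal N$. By (A.2), both $p\Lambda(\theta)$ and $D(\theta)$ equal $S\theta+O(\sigma^2)$. The last relation in (3.1) gives
$$\|\mathbb G_\omega(\theta)-R_\omega(\theta)\|\lesssim\sqrt n\,\sigma^2+\sqrt\sigma\lesssim r_n. \tag{A.5}$$
In $\langle x_i,\theta_\omega\rangle$, the contribution of observation $i$ is $O(\sigma^2)$. The rest of $\theta_\omega$ is independent of $x_i$ and has norm $O(\sigma)$ w.o.p. Hence $\max_i|\langle x_i,\theta_\omega\rangle|\lesssim\sigma\sqrt{\log n}=o(p)$ w.o.p. So (A.5) applies at $\theta_\omega$, which proves the expansions in (3.3).

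Because $Z$ is independent of the data, (A.5) also applies w.o.p. at $\theta_1+\sqrt{v/n}\,S^{-1}Z$. This point is within $O(\delta/\sqrt n)$ of $\theta_w$. Applying (A.3) and (A.5) with unit weights proves the assertion about $\Gamma$.

*Step 4: the size of $R_\omega$.* For a unit vector $u$ and $k\ge2$, (A.2) gives $\bar{\mathbb E}|\langle u,x_i\rangle g_i(\theta_\omega)|^k\le C^kk!\,\sigma/p$. Bernstein's inequality given $\mathcal F$, followed by a net argument, yields $\|R_\omega\|\lesssim\sqrt{d\sigma}+d/\sqrt n\lesssim\gamma$ w.o.p. ∎

### A.2 *Proof of Proposition 3.2*

*Step 1: inner products.* Call $X=\sum_{i\in\mathcal N}(A_i-\bar{\mathbb E}A_i)$ *regular* if
$$A_i=(n\sigma d)^{-1/2}h_i(x_i,\varepsilon_i)Bx_i,$$
where the $h_i$ are $\mathcal F$-measurable local functions and $B$ is a deterministic matrix with $\|B\|\lesssim1$. The vector $R_\omega/\gamma$ is regular. By (A.2),
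$$\sum_i\bar{\mathbb E}A_iA_i^{\mathsf T}\preceq\frac Cd I_d,\qquad \sum_i\bar{\mathbb E}\|A_i\|^4\lesssim\frac1{n\sigma}\le\frac1d,\qquad \sum_i\|\bar{\mathbb E}A_i\|^2\lesssim\frac1d .$$
The first bound proves the first assertion of the proposition.

Let $X,X'$ be regular. Given $\mathcal F$, the diagonal terms of $\langle X,X'\rangle$ have total variance $O(1/d)$, by the fourth-moment bound. The off-diagonal sum has mean zero and variance at most $2\operatorname{tr}\{\operatorname{cov}(X\mid\mathcal F)\operatorname{cov}(X'\mid\mathcal F)\}\lesssim1/d$. Consequently,
$$\mathbb E\Big[\Big(\langle X,X'\rangle-\sum_{i\in\mathcal N}\bar{\mathbb E}\langle A_i,A_i'\rangle\Big)^2\,\Big|\,\mathcal F\Big]\lesssim\frac1d. \tag{A.6}$$

For real $s,t$,
$$\int(1\{u\le s\}-1\{u\le0\})(1\{u\le t\}-1\{u\le0\})\,du=\tfrac12(|s|+|t|-|s-t|).$$
Put $M(\theta)=(v\sigma d)^{-1}\mathbb E_x\{f_x(0)\|x\|^2|\langle x,\theta\rangle|\}$. For the four pairs of weights in (3.1), relations (A.2) and (A.6) give
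$$\gamma^{-2}\langle R_\omega,R_{\omega'}\rangle=\tfrac12\{M(\theta_\omega)+M(\theta_{\omega'})-M(\theta_\omega-\theta_{\omega'})\}+o_{L^2}(1). \tag{A.7}$$

*Step 2: concentration of $M$.* Let $\theta=n^{-1}S^{-1}\sum_{i\notin\mathcal N}\mu_i\zeta_ix_i$, where the $\mu_i$ are bounded, independent and identically distributed, and independent of the data, with $\mathbb E\mu_i^2=s^2$. Let $x,x'$ be fresh independent covariates, and write $a=a(x)$ and $a'=a(x')$.

Given $x,x'$, the pair $(Y,Y')=\sigma^{-1}(\langle x,\theta\rangle,\langle x',\theta\rangle)$ is a normalized sum of independent centered vectors. Its covariance is $s^2(1-p)$ times the Gram matrix of $a,a'$. The norm $\|a\|$ has bounded moments of every fixed order, and $\mathbb E\langle a,a'\rangle^2\lesssim1/d\to0$. The bivariate central limit theorem holds uniformly for bounded $\|a\|,\|a'\|$. With uniform integrability, it gives
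$$\mathbb E(|Y|\mid x)-s\sqrt{2/\pi}\,\|a\|\to0,\qquad \mathbb E(|YY'|\mid x,x')-s^2(2/\pi)\|a\|\|a'\|\to0$$
in every fixed $L^k$. Integrating against $f_x(0)\|x\|^2/(vd)$, and against the product of two such factors, gives the first two moments of $M(\theta)$. It follows that
$$M(\theta)=s\kappa_0+o_{L^2}(1),\qquad \kappa_0=\sqrt{2/(\pi v)}\;d^{-3/2}\,\mathbb E\{f_x(0)\|x\|^2\|S^{-1}x\|\}.$$

We have $s=1$ for $\theta_1$ and $\theta_w-\theta_1$, and $s=\sqrt2$ for $\theta_w$ and $\theta_w-\theta_{w'}$. Up to $o_{L^2}(1)$, the quantity (A.7) is therefore $\kappa_0$ for the pair $(1,1)$ and $\kappa_0/\sqrt2$ for the other three pairs. Expanding the product gives
$$\gamma^{-2}\langle V,V'\rangle=(1-1/\sqrt2)\kappa_0+o_{L^2}(1)=\kappa^2+o_{L^2}(1).\qquad ∎$$

### A.3 *Proof of Proposition 3.3*

By adding an independent Brownian bridge, construct a Brownian motion $(B_t)_{t\le1}$, independent of the data, with $B_1=Z$. Let $\Gamma_t$ be the convolution of $\Gamma$ with $N(0,tI_d)$, and let $J_t$ be its Jacobian. By (A.1),
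$$J_t(y)=\sum_{i\in\mathcal N}(A_i-\bar{\mathbb E}A_i),\qquad A_i=\frac{k_i\,x_ia_i^{\mathsf T}}{\sqrt{nv}},\qquad k_i=\frac1{\|a_i\|\sqrt t}\,\phi\Big(\frac{\langle a_i,y\rangle-s_i}{\|a_i\|\sqrt t}\Big).$$
We condition on $\mathcal F_0$. Given $x_i$, the variable $s_i$ has density at most $C\sigma/p$, so $\bar{\mathbb E}(k_i^2\mid x_i)\lesssim\sigma/(p\|a_i\|\sqrt t)$. Since $\|x_i\|^2\asymp d\|a_i\|^2$, we obtain
$$\|A_i\|\lesssim\frac{\|x_i\|}{\sqrt{nt}},\qquad \Upsilon:=\Big\|\sum_i\bar{\mathbb E}A_iA_i^{\mathsf T}\Big\|+\Big\|\sum_i\bar{\mathbb E}A_i^{\mathsf T}A_i\Big\|\lesssim\frac\sigma{\sqrt t}. \tag{A.8}$$

We use the matrix moment inequality of Chen *et al.* (2012, Theorem A.1), after symmetrization and self-adjoint dilation. For independent $d\times d$ matrices and $q\ge2\log(2d)$, it states that
$$\Big(\mathbb E\Big\|\sum_i(A_i-\mathbb EA_i)\Big\|^q\Big)^{1/q}\lesssim\sqrt{q\Upsilon}+q\big(\mathbb E\max_i\|A_i\|^q\big)^{1/q}.$$
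Take $q=4\log n$. Since $d\ge\log n$, the $L^q$ norm of $\max_i\|x_i\|$ is $O(\sqrt d)$. Thus, for every fixed $y$,
$$\big\{\mathbb E(\|J_t(y)\|^q\mid\mathcal F_0)\big\}^{2/q}\lesssim p\,t^{-1/2}+p^2t^{-1}.$$
By independence, the same bound holds at $y=B_{1-t}$. Let $t_0=n^{-10}$ and $Q=\int_{t_0}^1\|J_t(B_{1-t})\|^2dt$. By Minkowski's inequality, the conditional $L^{q/2}$ norm of $Q$ is $O(p+p^2\log n)=O(p)$. Hence $\mathbb P(Q>C_2p)\lesssim n^{-2}$ for a suitable $C_2$.

Given the data, $\Gamma$ is bounded, and Itô's formula gives
$$\Gamma(Z)=\Gamma_1(0)+\int_0^1J_{1-t}(B_t)\,dB_t .$$
Let $Y$ be this integral stopped at time $1-t_0$, or earlier if $\int\|J_{1-t}(B_t)\|^2dt$ reaches $2C_2p$. The exponential martingale shows that $Y$ is $\sqrt{2C_2p}$-sub-Gaussian given the data. Early stopping has probability $O(n^{-2})$. By (A.8) and the Itô isometry, the integral over $[1-t_0,1]$ has conditional second moment $O(d\sigma\sqrt{t_0})=O(n^{-4})$. This gives the bound on $E$.

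Finally, set $\bar\Gamma=\Gamma_1(0)$. For every $\theta$, we have $\bar{\mathbb E}\|x_i\|^2|g_i(\theta)|\lesssim d\|\theta\|/p$. Hence $\mathbb E\|\bar\Gamma\|^2\le\mathbb E\|\Gamma(Z)\|^2\lesssim d\sigma=\gamma^2$. ∎

### A.4 *Proof of Proposition 3.4*

A closed convex set is a decreasing intersection of polyhedra. We may therefore take $K=\bigcap_j\{y:\langle u_j,y\rangle\le h_j\}$, with finitely many distinct unit vectors $u_j$. Let $K_s$ be obtained by adding $s$ to every $h_j$. The derivative of $\mathbb P(Z\in K_s)$ is the Gaussian surface area of $K_s$, which is at most $4d^{1/4}$ (Ball, 1993). Comparing with $K_r$ and $K_{-r}$ reduces the problem to $E=0$.

Put $L=\sqrt{\log(1/\alpha)}\in[1,\sqrt d]$. We may assume that $\eta L\sqrt d$ is smaller than a suitable absolute constant. Write $K=K'\cap K''$, where $K'$ uses the constraints with $h_j\le L$ and $K''$ uses the others. Then $K''=\{N\le1\}$, where
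$$N(y)=\max\Big\{0,\ \max_{j:\,h_j>L}\langle u_j,y\rangle/h_j\Big\}$$
is sublinear and $L^{-1}$-Lipschitz. Let $\bar N=\mathbb EN(Z)$.

Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1) states that, for a bounded set $\mathcal A$ containing zero,
$$\sup_{u\in\mathcal A}\langle u,Y\rangle\le C\eta\Big(\mathbb E\sup_{u\in\mathcal A}\langle u,Z\rangle+t\sup_{u\in\mathcal A}\|u\|\Big)$$
with probability at least $1-2e^{-t^2}$. Take $t=L$. Outside an event of probability $6\alpha$,
$$\|Y\|\le C\eta\sqrt d,\qquad N(Y)\vee N(-Y)\le C\eta(\bar N+1). \tag{A.9}$$

*The distant facets.* Suppose first that $\bar N>4$. Gaussian concentration gives $N(Z)\ge\bar N-\sqrt2$ with probability at least $1-\alpha$. When (A.9) also holds and $C\eta\le1/4$, both $N(Z)$ and $N(Z+Y)$ exceed one. Both probabilities in the proposition are then $O(\alpha)$, and we are done.

Suppose now that $\bar N\le4$. Under (A.9), the points $Z$ and $Z+Y$ can differ in membership of $K''$ only if $1-s<N(Z)\le1+s$, where $s=5C\eta$. By homogeneity, the probability of this event is at most the total variation distance between $Z/(1+s)$ and $Z/(1-s)$. By Pinsker's inequality, this is $O(\eta\sqrt d)$.

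*The remaining facets.* Under (A.9), membership of $K'$ can differ only if $Z\in K'_s\setminus K'_{-s}$, where now $s=C\eta\sqrt d\le1$. The outward normal prisms over the facets of a polyhedron have disjoint interiors. For a facet at level $h$, the ratio of its Gaussian surface area to the Gaussian measure of its prism is $\phi(h)/\{1-\Phi(h)\}\le1+h_+$. Hence $K'_t$ has Gaussian surface area at most $L+2$ for $|t|\le1$. It follows that $\mathbb P(Z\in K'_s\setminus K'_{-s})\lesssim\eta L\sqrt d$. Adding these bounds proves the claim. ∎

### A.5 *Proof of Proposition 3.5*

Let $\chi(t)=(1-t^2)_+^3$, $\Psi(t)=\int_0^t\chi$ and $\bar\chi(x)=\mathbb E^*\chi(\langle a(x),G^\circ\rangle)$. The function $\bar\chi$ is $\mathcal F_0$-measurable. Define the odd function
$$\psi_0(y)=\frac1{\sqrt{n\sigma}}\sum_{i\in\mathcal N}\chi'(s_i)\{\Psi(\langle a_i,y\rangle)-\bar\chi(x_i)\langle a_i,y\rangle\},$$
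and put
$$U=\nabla\psi_0(G^\circ)=\frac1{\sqrt{n\sigma}}\sum_{i\in\mathcal N}\chi'(s_i)\{\chi(\langle a_i,G^\circ\rangle)-\bar\chi(x_i)\}a_i.$$
Then $\mathbb E^*U=0$.

*Step 1: correlation with the remainder.* Since $\int\chi'=0$, (A.2) gives
$$p\,|\bar{\mathbb E}\{\chi'(s_i)\mid x_i\}|\lesssim\sigma^2\varrho(x_i). \tag{A.10}$$
Thus $\|\mathbb E(U\mid\mathcal F)\|\lesssim\sqrt\sigma$, and $U-\mathbb E(U\mid\mathcal F)$ is regular in the sense of Section A.2. By (A.6), $\|U\|^2\le C+o_{L^2}(1)$. Hence $\mathbb E^*\|U\|^4\lesssim1$ with probability tending to one.

Direct integration gives
$$\frac1\sigma\int\chi'\Big(\frac{u-\langle x,\theta_1\rangle}\sigma\Big)\big(1\{u\le\langle x,\theta_w\rangle\}-1\{u\le0\}\big)du=\chi(\langle a(x),G^\circ\rangle)-\chi(\langle x,\theta_1\rangle/\sigma).$$
The last term does not depend on the weights. Apply (A.6) and (A.2) to $U-\mathbb E(U\mid\mathcal F)$ and $R_w/\gamma$, and then take $\mathbb E^*$. This yields
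$$\gamma^{-1}\mathbb E^*\langle U,R_w\rangle=\mathbb E_x\Big[f_x(0)\,\frac{x^{\mathsf T}S^{-1}x}{d}\,\operatorname{var}^*\chi(\langle a(x),G^\circ\rangle)\Big]+o_{\mathbb P}(1).$$
By the Paley–Zygmund and Markov inequalities, the event $d/2\le\|x\|^2\le Cd$ has probability at least $c$. On this event $\|a(x)\|\asymp1$. By (3.1), $\operatorname{cov}^*(G^\flat-G^\circ)\preceq CpI_d$. With (3.2), this shows that the conditional law of $\langle a(x),G^\circ\rangle$ is close to $N(0,\|a(x)\|^2)$, uniformly over such $x$. The variance in the last display is therefore bounded below on this event. Since $R_1$ depends only on the data,
$$\mathbb E^*\langle U,V\rangle=-\mathbb E^*\langle U,R_w\rangle\le-c\gamma \tag{A.11}$$
with probability tending to one.

*Step 2: the Hessian.* Put $\tilde a_i=\sqrt d\,a_i$. For a unit vector $u$,
$$u^{\mathsf T}\nabla^2\psi_0(\sqrt d\,y)u=\frac{H_u(y)}{d\sqrt{n\sigma}},\qquad H_u(y)=\sum_{i\in\mathcal N}\chi'(s_i)\chi'(\langle\tilde a_i,y\rangle)\langle\tilde a_i,u\rangle^2.$$
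We have $H_u(0)=0$, and (A.10) gives $|\mathbb E\{H_u(y)\mid\mathcal F_0\}|\lesssim n\sigma^2=d$.

The function $\chi'$ is bounded, Lipschitz and supported in $[-1,1]$. Hence, for $k\ge2$, each summand of $H_u(y)-H_u(y')$ has conditional $k$th absolute moment at most
$$C^k(\sigma/p)\,\mathbb E\langle\tilde a_i,y-y'\rangle^2\langle\tilde a_i,u\rangle^{2k}\le (C')^kk!\,(\sigma/p)\|y-y'\|^2 .$$
By Bernstein's inequality, the centered increment is $O(\sqrt{n\sigma t}\,\|y-y'\|+t)$ with probability at least $1-2e^{-t}$.

Chain along $2^{-j}$-nets of $\{\|y\|\le3\}$ for $1\le j\le C\log n$, taking $t=Cdj$ at level $j$. Include a $1/4$-net of directions $u$ in the union bound. The error beyond the last level is negligible, since $H_u$ and its conditional mean are $O(nd^{3/2})$-Lipschitz w.o.p. With probability tending to one, we obtain
$$\sup_{\|u\|=1,\ \|y\|\le3}|H_u(y)|\lesssim\sqrt{n\sigma d}+d(\log n)^2\lesssim\sqrt{n\sigma d},$$
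because $\sqrt{n\sigma d}=d\sigma^{-1/2}$. Thus $\|\nabla^2\psi_0\|\lesssim d^{-1/2}$ on the ball of radius $3\sqrt d$.

*Step 3: a cutoff.* By (3.1), $\mathbb E^*\|G^\circ\|^2\le2d$ and $\operatorname{var}^*\|G^\circ\|^2\lesssim d$, so $\mathbb P^*(\|G^\circ\|>2\sqrt d)\lesssim1/d$. Since $\mathbb E^*\|U\|^2\lesssim1$, the gradient of $\psi_0$ is $O(1)$ at some point of the ball of radius $3\sqrt d$. By Step 2, $\|\nabla\psi_0\|\lesssim1$ and $|\psi_0|\lesssim\sqrt d$ throughout that ball.

Multiply $\psi_0$ by a fixed smooth function of $\|y\|/\sqrt d$ that equals one on $[0,2]$ and zero on $[3,\infty)$. The product $\psi_1$ is odd, with $\|\nabla\psi_1\|\lesssim1$ and $\|\nabla^2\psi_1\|\lesssim d^{-1/2}$ everywhere. Moreover,
$$\mathbb E^*\|\nabla\psi_1(G^\flat)-U\|^2\lesssim d^{-1}\mathbb E^*\|G^\flat-G^\circ\|^2+\mathbb E^*(1+\|U\|^2)1\{\|G^\circ\|>2\sqrt d\}\lesssim p+d^{-1/2}.$$
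Combine this with $\mathbb E^*U=0$, $\mathbb E\|V\|^2\lesssim\gamma^2$ and (A.11). For a sufficiently small constant $c_1>0$, the function $\psi=-c_1\psi_1$ has all the required properties. ∎
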